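# The Price of Interleaving in Weighted Round-Robin: A Worst-Case Delay Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When competing traffic is unconstrained, a flow of constant-size packets has no larger worst-case delay under Interleaved Weighted Round-Robin (IWRR) than under Weighted Round-Robin (WRR). We determine how far this extends when every flow obeys a token bucket. We consider one constant-rate link, a constant packet size for each flow, and load at most $\rho\le1$. With three flows, IWRR can already be worse than WRR by an unbounded factor. Up to an additive term of a constant number of packet transmission times per flow, the link speedup that IWRR needs to match WRR is exactly $1+\min(\rho,\ln2)$. In the same sense, without speedup and for $\rho<1$, IWRR loses a factor of at most $1/(1-\rho)$. This factor is exact for $\rho\le\ln2$ and tight within a factor $e$ at higher loads. The upper bounds hold for every cyclic service order. The lower bounds on the speedup and the factor hold for every scheduler that offers the strict service curves of IWRR.

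## I. Introduction

WRR shares a link by visiting the queues cyclically and letting queue $j$ send up to $w_j$ packets in a row. IWRR grants the same number of transmissions per round, but one at a time [1]. Tabatabaee, Le Boudec and Boyer [2] found the best strict service curve of IWRR and showed that it dominates that of WRR. They also showed that both curves give exact worst-case delays for constant-size packets. On this basis, they recommend IWRR as a replacement for WRR.

Their worst cases allow the competing flows to send without limit. In a deterministic network these flows are policed too, and [2] leaves the use of their arrival curves to future work. We ask how much of the comparison survives in that setting. Comparing two upper bounds cannot answer this question, so we compare the true worst-case delays. Throughout, there is one constant-rate link, and each flow has a token bucket and a constant packet size.

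Our first contribution is to show that the comparison can be reversed. In a system of three flows with weights $(1,W,W)$, no packet is delayed by more than 21 transmission times under WRR, whereas IWRR delays a packet by $2W+1$.

Our second contribution is to bound the loss, up to a constant number of packet transmission times per flow. At load $\rho<1$, no rearrangement of a WRR round increases a worst-case delay by more than a factor $1/(1-\rho)$. At load $\rho\le1$, a link faster by a factor $1+\min(\rho,\ln2)$ removes the loss.

Our third contribution is to show that this speedup is optimal at every load, and that the factor $1/(1-\rho)$ is optimal for $\rho\le\ln2$. These lower bounds follow from the service curves of [2] themselves. Hence no other scheduler can offer these curves and also keep the worst-case delays of WRR.

Sections II and III give the background and the model, and Section IV reviews earlier work. Section V states the counter-example and the upper bounds, and Section VI proves the upper bounds. Section VII gives the lower bounds and Section VIII some numerical values. The remaining proofs are in the Appendix.

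## II. Background

We write $[x]^+=\max(x,0)$. A flow with packets of size $l$ *conforms* to the token bucket $(r,b)$, with $r>0$ and $b\ge l$, if at most $b+rt$ bits arrive in every closed interval of length $t$. Let
$$a(h)=[hl-b]^+/r .$$
Arrival times $\theta_1\le\theta_2\le\dots$ conform if and only if
$$\theta_{h'}-\theta_h\ge a(h'-h+1)\qquad\text{for all }h\le h'. \tag{1}$$

The flow is *greedy* if $\theta_h=a(h)$. A greedy flow satisfies (1): either $a(h)=0$, or $a(h')-a(h)=(h'-h)l/r\ge a(h'-h+1)$. The amount $A(t)$ that it emits in $[0,t]$ satisfies
$$A(t)\ge b+rt-l. \tag{2}$$

A flow receives the *strict service curve* $\beta$ if it is served at least $\beta(t)$ bits in every backlogged period of length $t$ [3].

## III. System Model

A link serves $n$ flows, each with its own FIFO queue. Flow $j$ has integer weight $w_j\ge1$, packet size $l_j$ and token bucket $(r_j,b_j)$. Its functions $a_j$ and $A_j$ are as in Section II. We set
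$$Q_j=w_jl_j,\qquad N=\sum_jw_j,\qquad L=\sum_jl_j,$$
and assume $\sum_jr_j\le\rho\le1$. The link has constant rate $s\ge1$. The nominal rate is $s=1$, so $\rho$ bounds the load, and $L$ is the time needed to send one packet of every flow.

An *order* $\pi$ is a word of length $N$ in which $j$ occurs $w_j$ times. The scheduler scans $\pi$ repeatedly, and each letter scanned is a *slot*. In a slot of flow $j$, one packet of $j$ is sent if there is one. Otherwise the slot is *empty* and takes no time.

- **WRR** uses the order $1^{w_1}\cdots n^{w_n}$. The $w_j$ consecutive slots of flow $j$ form a *visit*. Once a slot is empty, so is the rest of the visit.
- **IWRR** uses the concatenation of *cycles* $1,\dots,\max_jw_j$, where cycle $c$ lists the flows with $w_j\ge c$ by increasing index.

As in [2, Algorithm 1], the loop keeps running when all queues are empty. A busy period may therefore begin at any slot (for WRR, at any visit). Simultaneous events may occur in any order. In the trajectories that we construct, an arrival precedes the slots that begin at the same instant, unless we say otherwise.

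The worst-case delay $D_i^\pi(s)$ is the supremum, over all conforming trajectories, of the time from the arrival of a packet of flow $i$ to the end of its transmission.

## IV. State of the Art

Strict service curves that ignore the constraints on competing traffic are given for WRR in [3, Sec. 8.2.4] and for IWRR in [2, Theorem 1]. We use one consequence of the latter. If all packets have size 1 and flow $j$ has the largest weight, then its IWRR curve on a link of rate $s$ satisfies
$$\beta_j(n/s)=1. \tag{3}$$

Arrival curves of competing flows are exploited in [4] for bandwidth-sharing policies and in [5] for Deficit Round-Robin. The closest work is by Constantin, Nikolaus and Schmitt [6], who do so for WRR and IWRR. In their conference paper, later corrected by an erratum, the IWRR curve is at least the WRR curve by construction. These works give upper bounds. We know of no earlier comparison of the true worst cases of WRR and IWRR under such constraints.

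Several of our ingredients have precedents. Greedy trajectories give the worst case for Generalized Processor Sharing [7], and Lemma 1 plays a similar role here. Cycle times of gated and exhaustive polling systems with token-bucket input are bounded in [8]. The example in [5, Sec. 3] shows that earlier transmissions let competing traffic accumulate, an effect that we use in Section VI-E. The exponential growth of a sweep over many small queues appears in the snowplow analysis of replacement selection [9]. Comparing schedulers through speedup follows [10].

## V. Worst-Case Delays of IWRR and WRR

We begin with a small system in which the rates are proportional to the weights.

**Theorem 1 (Three Flows).** *Let $W\ge11$ and $\rho=1-1/(2W)$. Take three flows with packets of size 1, weights $(1,W,W)$, bursts $(1,2,2)$ and rates $r_j=\rho w_j/(2W+1)$. Then*
$$\max_jD_j^{\rm WRR}(1)\le21,\qquad D_1^{\rm IWRR}(1)=2W+1.$$

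The proof is in the Appendix. Under WRR, a heavy flow that empties its queue gives up the rest of its round. Under IWRR, each heavy flow refills while the other is served, and the light flow waits for both.

The next two theorems hold for every system of Section III, every order $\pi$ and every flow $i$.

**Theorem 2 (Equal Link Rates).** *If $\rho<1$, then*
$$D_i^\pi(1)\le\frac{D_i^{\rm WRR}(1)+L}{1-\rho}.$$

**Theorem 3 (Speedup).**

*(a) $D_i^\pi(1+\rho)\le D_i^{\rm WRR}(1)+L$. The term $L$ can be omitted if every $b_j$ is a multiple of $l_j$.*

*(b) $D_i^\pi(1+\ln2)\le D_i^{\rm WRR}(1)+12L$.*

The additive terms do not depend on the weights, bursts or rates. No relation between rates and weights is assumed.

## VI. Proof of Theorems 2 and 3

We first bound the delay under an arbitrary order (Lemma 2). We then build WRR trajectories whose delays are large in comparison with this bound. Greedy trajectories suffice for Theorem 3(a) and, with one packet postponed, for Theorem 2. They also suffice for Theorem 3(b) when the packet of interest waits for several rounds. When it waits for one round, we spend part of the bursts in a preparatory round, so that the other queues fill up.

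As WRR is cyclic and $\pi$ is arbitrary, we may rotate the labels so that $i=n$. We write $D=D_n^{\rm WRR}(1)$ and assume that it is finite.

### A. An Upper Bound for Every Order

Fix $s$ and an integer $k\ge1$. The function $t\mapsto\sum_j\min(kQ_j,b_j+r_jt)$ is concave, bounded, and positive at 0. Thus it equals $st$ at a unique $T>0$, and it is less than $st$ for $t>T$. Let
$$x_j=\min(kQ_j,\,b_j+r_jT),\qquad\text{so that}\qquad\sum_jx_j=sT. \tag{4}$$
Both $T$ and $x_j$ are nondecreasing in $k$.

**Lemma 1.** *Under any order, flow $j$ sends at most $x_j$ bits in any $kN$ consecutive slots of a busy period.*

*Proof.* Pad the busy period on both sides with empty slots that follow $\pi$. Call $kN$ consecutive slots a *window*. Window durations take finitely many values; let $T^*$ be the largest.

Every window contains $K=kw_j$ slots of flow $j$. Number the slots of this flow, and let $\nu(h)$ be the number of packets sent in its slots $h+1,\dots,h+K$. If slot $h$ is not empty, then $\nu(h-1)\ge\nu(h)$. Hence the maximum of $\nu$ is attained at some $h$ for which slot $h$ is empty.

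For this $h$, all $\nu(h)$ packets arrive between the beginning of slot $h$ and the beginning of slot $h+K$. This interval is the duration of a window. So flow $j$ sends at most $\min(kQ_j,b_j+r_jT^*)$ bits in every window. Summing over $j$ in a longest window gives $sT^*\le\sum_j\min(kQ_j,b_j+r_jT^*)$, hence $T^*\le T$. ∎

For $q\ge1$, take $k=\lceil q/w_n\rceil$ in (4) and define
$$\Delta_q=\frac1s\Big(ql_n+\sum_{j<n}x_j\Big)-a_n(q).$$

**Lemma 2.** $D_n^\pi(s)\le\sup_q\Delta_q$.

*Proof.* Consider a packet of flow $n$, and pad its busy period as above. Let $\theta$ be the time of the last empty slot of flow $n$ before the packet is sent. Suppose that it is the $q$th packet of flow $n$ sent after this slot. All these $q$ packets arrive at or after $\theta$, so by (1) the last one arrives at or after $\theta+a_n(q)$.

The slots that follow the empty one, up to and including the slot of our packet, lie in one window. By Lemma 1, the packet leaves by time $\theta+(ql_n+\sum_{j<n}x_j)/s$. ∎

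From now on, we fix $q$ with its $k$, $T$ and $x_j$, and we bound $\Delta_q$.

### B. Greedy Trajectories of WRR

For $p\ge0$, let $\mathcal T_p$ be the following WRR trajectory at rate 1. Flows $j<n$ are greedy, and flow $n$ emits only its first $p$ greedy packets. Round 1 begins at time 0 with the visit to flow 1. If the system empties before round $k$ ends, the remaining visits of the first $k$ rounds take place at that instant.

Let $t_m$ be the end of round $m\le k$, with $t_0=0$. Thus $t_m$ is also the amount sent in rounds $1,\dots,m$. Let $S_j(m)$ be the amount of flow $j$ that arrives by $t_{m-1}$ and is sent in rounds $1,\dots,m$. Let $\tilde A_j(t)$ be the amount of flow $j$ that arrives in $[0,t]$, so that $\tilde A_j=A_j$ for $j<n$.

**Lemma 3.** *For $1\le m\le k$,*
$$S_j(m)\ge\min\Big\{mQ_j,\ \min_{1\le h\le m}\big(\tilde A_j(t_{h-1})+(m-h)Q_j\big)\Big\}. \tag{5}$$
*If $p\ge q$, then also*
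$$D\ge ql_n+\sum_{j<n}S_j(k)-a_n(q). \tag{6}$$

*Proof.* If each of the first $m$ rounds begins with at least $w_j$ packets in queue $j$, then $S_j(m)=mQ_j$. Otherwise, let $h\le m$ be the last round that begins with fewer. All of $\tilde A_j(t_{h-1})$ is sent by the end of round $h$. Each later round sends a further $Q_j$ bits that were waiting when it began. This gives (5).

Packet $q$ of flow $n$ arrives at $a_n(q)$ and is not sent before round $k$. It therefore leaves after the first $k$ visits to every other flow, which gives (6). ∎

### C. Proof of Theorem 2

Let $s=1$, and write $t_m^p$ for $t_m$ in $\mathcal T_p$.

First, $t_m^{p-1}\le t_m^p$. To see this, we show by induction on the slots that no flow has sent more packets in $\mathcal T_{p-1}$ than in $\mathcal T_p$. If this holds before a slot, then the slot begins no later in $\mathcal T_{p-1}$. If the two counts for its flow are equal and a packet is sent in $\mathcal T_{p-1}$, then this packet is also present, and is sent, in $\mathcal T_p$.

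Call a pair $(p,m)$, with $1\le m\le k$, *admissible* if $t^p_{m-1}<a_n(p+2)$. In that case, flow $n$ is at most one packet behind a greedy flow until $t_{m-1}^p$, and $(p,h)$ is admissible for every $h\le m$. The times $t^p_m$ do not depend on $p$ once $p\ge kw_n$. Hence all pairs with large $p$ are admissible, and
$$M=\max_{(p,m)\text{ admissible}}\big(mT/k-t^p_{m-1}\big)$$
exists. Taking $m=1$ shows that $M>0$.

Let $(p,m)$ be admissible and $h\le m$. By (2), and because $x_j\le b_j+r_jT$,
$$A_j(t^p_{h-1})\ge b_j+r_j(hT/k-M)-l_j\ge\tfrac hkx_j-r_jM-l_j .$$
Since $Q_j\ge x_j/k$, inequality (5) gives
$$S_j(m)\ge\tfrac mkx_j-r_jM-l_j\quad(j<n),\qquad S_n(m)\ge\tfrac mkx_n-r_nM-2l_n. \tag{7}$$

Now choose a pair that attains $M$, with $p$ as small as possible. We claim that $t^p_{m-1}\ge a_n(p+1)$. This is clear for $p=0$. If it failed for some $p\ge1$, then $(p-1,m)$ would be admissible and would also attain $M$.

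We may thus add one packet of flow $n$ at time $t^p_{m-1}$, placed after round $m-1$, without violating (1). It waits for all the data counted in $\sum_jS_j(m)$ that is still unsent. By (7) and (4),
$$D\ge l_n+\sum_jS_j(m)-t^p_{m-1}\ge M-\rho M-L .$$
Hence $M\le(D+L)/(1-\rho)$.

Finally, (6) and (7), with $m=k$ and $p$ large, give $D\ge\Delta_q-\rho M-L$. Thus $\Delta_q\le(D+L)/(1-\rho)$, and Lemma 2 concludes the proof. ∎

### D. Proof of Theorem 3(a), and of Theorem 3(b) for Several Rounds

Let $q_0=\lfloor b_n/l_n\rfloor$. As $\Delta_q$ is nondecreasing for $q\le q_0$, we may assume that $q\ge q_0$. Split $x_j$ into a burst part and a rate part:
$$c_j=\min(kQ_j,b_j),\qquad u_j=(x_j-c_j)/T\in[0,r_j].$$
Let $\sigma=\sum_jc_j$, $U=\sum_{j<n}u_j\le\rho$, and $Y=(q+1)l_n+\sum_{j<n}c_j$. Then
$$Y\ge\sigma\ge(s-\rho)T,\qquad\Delta_q+a_n(q)\le(Y+UT)/s. \tag{8}$$

Use $\mathcal T_p$ with $p\ge q$. Then $\tilde A_j(0)\ge b_j-l_j$ for every $j$, so (5) gives $S_j(m)\ge\frac mkc_j-l_j$. Summing over $j$, and using (6), we obtain
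$$t_m\ge\tfrac mk\sigma-L,\qquad D+a_n(q)\ge Y-L. \tag{9}$$

**Part (a).** With $s=1+\rho$, (8) gives $T\le Y$, hence $\Delta_q+a_n(q)\le Y$. By (9), $\Delta_q\le D+L$.

If every $b_j$ is a multiple of $l_j$, then (8) still holds with $Y-l_n$ in place of $Y$. Also $S_j(k)\ge c_j$, so $D+a_n(q)\ge Y-l_n$. Thus $\Delta_q\le D$. ∎

**Part (b) for $k\ge2$.** Now $s=1+\ln2$, so $\sigma\ge T\ln2$. For $1\le h\le k$, we combine (2), (9) and $Q_j\ge u_jT/k$:
$$A_j(t_{h-1})+(k-h)Q_j\ge c_j-l_j+u_j\Big(\frac{k-1}{k}T\ln2-L\Big).$$
The right-hand side is also at most $x_j\le kQ_j$. By (5) and (6),
$$D+a_n(q)\ge Y+\tfrac12UT\ln2-2L .$$
Moreover,
$$UT\big(1-\tfrac s2\ln2\big)\le0.42\,T\le(\ln2)^2T\le(s-1)Y,$$
which is equivalent to $(Y+UT)/s\le Y+\frac12UT\ln2$. By (8), $\Delta_q\le D+2L$.

### E. Proof of Theorem 3(b) for One Round

We need two lemmas. The first gives arrivals that make a flow send prescribed amounts in two successive visits.

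**Lemma 4.** *Consider a flow with packet size $l$ and token bucket $(r,b)$, where $r\le1$. Let $d,v\ge0$ be multiples of $l$, let $\tau\ge d$, and let $y\ge\tau+v$. Let a first batch of packets arrive at the times $a(h)$, $1\le h\le d/l$. Let a second batch arrive at the times*
$$\max\{a(d/l+h),\ \tau+a(h)\},\qquad1\le h\le v/l.$$
*These arrivals conform, and the following statements hold.*

1. *If $d\le b-l+r\tau$, the first batch can be sent back to back in $[\tau-d,\tau]$.*
2. *If $d+v\le b-l+ry$ and $v\le b-l+r(y-\tau)$, the second batch can be sent back to back in $[y-v,y]$.*
3. *If $d+v\le b+r\tau$ and $v\le b$, the whole second batch arrives at $\tau$.*

*Proof.* If the earlier packet in (1) is in the first batch, (1) holds because no packet arrives before its greedy time. Within the second batch, both sequences in the maximum satisfy (1), hence so does their maximum.

For statement 1, we have $d-(h-1)l\ge r(d-(h-1)l)$. Subtracting this from the hypothesis gives $hl-b\le r(\tau-d+(h-1)l)$. So packet $h$ arrives by the time $\tau-d+(h-1)l$ at which it is needed. The same calculation, applied to each term of the maximum, gives statement 2. Statement 3 follows from the definition of $a$. ∎

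Let $H(z)=z-1-\ln z$ for $0<z\le1$, and $H(z)=0$ for $z\ge1$. This function is convex and nonincreasing, with $H'(z)=-[1-z]^+/z$.

**Lemma 5.** *Let $z_0>0$ and $u_j,y_j\ge0$. Let $z_j=z_{j-1}+u_j\min(y_j,1)$ for $1\le j\le J$. If $z_j\le y_j$ for all these $j$, then*
$$\sum_{j=1}^Ju_j[1-y_j]^+\le H(z_0)-H(z_J).$$

*Proof.* If $y_j<1$, the $j$th term equals $(z_j-z_{j-1})(1-y_j)/y_j$. This is at most $H(z_{j-1})-H(z_j)$, because $(1-z)/z$ is decreasing and $z_j\le y_j$. If $y_j\ge1$, the term is zero and the same bound holds. Sum over $j$. ∎

Now let $k=1$ and $s=1+\ln2$. Rescale time and data by the same factor so that $T=1$. Then $\sigma+\sum_ju_j=s$ and $\sigma\ge\ln2$. Since $r_n\le s<2$ and $ql_n\le Q_n$,
$$\Delta_q\le\frac1s\Big(c_n+\sum_{j<n}x_j\Big)=1-\frac{u_n}{s}\le1-\frac{u_n}{2}. \tag{10}$$

If $L\ge0.03$, then (9) with $q=q_0$ gives $D\ge\ln2-L\ge1-12L$, and we are done. Assume therefore that $L<0.03$.

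Write $\lfloor\cdot\rfloor_j$ and $\lceil\cdot\rceil_j$ for rounding to multiples of $l_j$. For $t\ge0$, let
$$g_j(t)=c_j-l_j+u_j\min(t,1)\in[0,Q_j].$$

**Step 1: The preparatory round.** This round ends at time $1/2$. In it, flow $j$ sends an amount $d_j$, and its visit ends at $\tau_j$. We define these backwards. Set $\tau_n=1/2$ and
$$d_j=\min\big(\lfloor g_j(\tau_j)\rfloor_j,\ \lceil\tau_j\rceil_j\big),\qquad\tau_{j-1}=\tau_j-d_j .$$
Stop at the first index $j=f$ for which $\tau_{j-1}\le0$.

Whenever $\tau_{j-1}>0$, we have $d_j=\lfloor g_j(\tau_j)\rfloor_j\ge c_j-2l_j$. As $\sigma-2L>1/2$, the index $f\ge1$ exists. It satisfies $\tau_f\le d_f<\tau_f+l_f$.

Set $d_j=\hat d_j=0$ for $j<f$. Set $\hat d_f=d_f$, and $\hat d_j=g_j(\tau_j)$ for $j>f$. Then
$$\max(d_j,u_j\tau_j)\le\hat d_j\le g_j(\tau_j)\quad(j\ge f),\qquad\sum_j\hat d_j\le\tfrac12+L. \tag{11}$$

**Step 2: The main round.** Set $y_0=1/2$. For $j=1,\dots,n-1$, let $v_j$ be the largest multiple of $l_j$ such that
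$$v_j\le g_j(y_{j-1}+v_j)-\hat d_j,$$
and let $y_j=y_{j-1}+v_j$. The value 0 qualifies by (11), so $v_j\ge0$. Let $v_n=\lfloor g_n(1/2)-\hat d_n\rfloor_n+l_n$. Then
$$v_j\ge g_j(y_j)-\hat d_j-l_j\quad(j<n),\qquad v_n\ge g_n(\tfrac12)-\hat d_n, \tag{12}$$
where the first inequality follows from the maximality of $v_j$.

**Step 3: Verifying the trajectory.** Start WRR at time $\tau_{f-1}\le0$ with the visit to flow $f$. Give each flow the arrivals of Lemma 4, with amounts $d_j$ and $v_j$ and with time measured from $\tau_{f-1}$. This change of origin only helps the conditions of the lemma.

For $j\ge f$, the instant $\tau$ of the lemma is $\tau_j$, and the second batch is placed after the preparatory visit. For $j<f$, it is the origin, and the first batch is empty. We check the conditions.

- For $j\ge f$, statement 1 applies because $d_j\le g_j(\tau_j)$.
- For $j<n$, the first condition of statement 2 holds because $d_j+v_j\le g_j(y_j)$. For $j<f$, the second condition is the same as the first. For $f\le j<n$, (11) gives $v_j\le g_j(y_j)-u_j\tau_j\le b_j-l_j+r_j(y_j-\tau_j)$.
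- For flow $n$, we have $l_n\le v_n\le c_n+u_n/2-\hat d_n$. By (11), $v_n\le c_n$ and $d_n+v_n\le b_n+r_n/2$. So statement 3 applies.

No amount $d_j$ or $v_j$ exceeds $Q_j$, so WRR sends exactly these amounts. The last packet of flow $n$ arrives at time $1/2$, and its delay is $\sum_jv_j$.

Let $\mu=\sum_{j<n}u_j[1-y_j]^+$. This is the traffic that the main round misses by visiting flows before time 1. We have
$$\sum_{j<n}g_j(y_j)+g_n(\tfrac12)=s-L-\mu-u_n/2 .$$
By (11) and (12),
$$D\ge\tfrac12+\ln2-\mu-u_n/2-3L. \tag{13}$$

**Step 4: Bounding the missed traffic.** By (12), for $j<n$,
$$y_j\ge\tfrac12-L+\sum_{h\le j}\big(g_h(y_h)-\hat d_h\big). \tag{14}$$
Let $\theta=\frac12-L+\sum_{h<f}u_h\min(y_h,1)$. By (14), Lemma 5 applies to the flows $j<f$ with $z_0=\frac12-L$. They contribute at most $H(\frac12-L)-H(\theta)$ to $\mu$.

The bursts left over by the preparatory round postpone the visits to the other flows. Indeed, by (11),
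$$\sum_{h<f}(c_h-l_h)+\sum_{h\ge f}\big(g_h(\tau_h)-\hat d_h\big)\ge\sigma-\tfrac12-2L\ge\ln2-\tfrac12-2L,$$
and only $h=f$ contributes to the second sum. For $f\le h<n$ we also have $g_h(y_h)-g_h(\tau_h)\ge u_h(\min(y_h,1)-\frac12)$. With $\gamma=2-2\ln2+4L$, inequality (14) thus gives
$$2y_j-1\ge2\theta-\gamma+\sum_{h=f}^ju_h\min(2y_h-1,1)\qquad(f\le j<n).$$
Here $2\theta-\gamma\ge2\ln2-1-6L>0$. Lemma 5, applied to the numbers $2y_j-1$, shows that these flows contribute at most $\frac12H(2\theta-\gamma)$ to $\mu$. Hence
$$\mu\le H(\tfrac12-L)+F(\theta),\qquad\text{where }F(\theta)=\tfrac12H(2\theta-\gamma)-H(\theta).$$

For $\theta\ge\gamma$, we have $F(\theta)\le0$. For $\frac12-L\le\theta\le\gamma$, convexity gives $F'(\theta)=H'(2\theta-\gamma)-H'(\theta)\le0$. Therefore
$$\mu\le\max\Big\{H(\tfrac12-L),\ \tfrac12H(2\ln2-1-6L)\Big\}.$$

Both terms are convex in $L$. At $L=0$, the first equals $\ln2-\frac12>0.193$ and the second is below $0.17$. At $L=0.03$, both are below $0.4<\ln2-\frac12+0.21$. It follows that $\mu\le\ln2-\frac12+7L$.

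By (13) and (10), $D\ge1-u_n/2-10L\ge\Delta_q-10L$. With Section VI-D and Lemma 2, this proves Theorem 3(b). ∎

## VII. Tightness

The following systems have a single packet size, and every flow stays within the rate that its weight guarantees.

**Theorem 4 (Lower Bound).** *Let $0<\lambda<\rho\le1$. There are constants $n$ and $C$ with the following property. For every integer $B\ge1$, there is a system of $n$ flows with packets of size 1, load at most $\rho$, weights $(1,W,\dots,W)$ and rates $r_j\le w_j/N$, such that for $i\in\{1,n\}$ and every $s\ge1$,*
$$D_i^{\rm IWRR}(s)\ge\frac{B-n}{s-\lambda},\qquad D_i^{\rm WRR}(1)\le\begin{cases}B+C&\text{if }\lambda<\ln2,\\ eB+C&\text{otherwise.}\end{cases}$$
*For $i=n$, the lower bound holds for every scheduler on a link of rate $s$ that offers each flow its IWRR strict service curve from [2, Theorem 1].*

The proof is in the Appendix. To summarize, consider the inequality
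$$D_i^{\rm IWRR}(s)\le\alpha\,D_i^{\rm WRR}(1)+KL .$$
Call $(s,\alpha)$ *valid* if this inequality holds, with a single constant $K$, for all flows of all systems with load at most $\rho$. Let $s^*(\rho)$ be the infimum of the $s\ge1$ for which $(s,1)$ is valid. Let $\alpha^*(\rho)$ be the infimum of the $\alpha$ for which $(1,\alpha)$ is valid.

**Corollary 1 (Price of Interleaving).** *For $0<\rho\le1$,*
$$s^*(\rho)=1+\min(\rho,\ln2).$$
*For $0<\rho\le\ln2$, we have $\alpha^*(\rho)=1/(1-\rho)$. For $\ln2<\rho<1$,*
$$\frac1{e(1-\rho)}\le\alpha^*(\rho)\le\frac1{1-\rho}.$$

*Proof.* Theorems 2 and 3 give the upper bounds. For the lower bounds, let $B\to\infty$ in Theorem 4, where $L=n$ stays fixed. Then let $\lambda$ increase to $\min(\rho,\ln2)$ for $s^*$, and to $\rho$ for $\alpha^*$. ∎

The threshold $\ln2$ has a simple interpretation. After a burst of length $x$, WRR takes about $(e^\lambda-1)x$ to visit many small flows of total rate $\lambda$. This is shorter than the burst itself exactly when $\lambda<\ln2$.

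## VIII. Numerical Examples

Take the system of Theorem 1 with $W=100$, packets of 1500 bytes and a link of 100 Mb/s. Under WRR, no packet is delayed by more than 2.52 ms. Under IWRR, the worst-case delay of flow 1 is 24.12 ms.

The table evaluates Corollary 1 at several loads.

| Load $\rho$ | 0.2 | 0.5 | $\ln2$ | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Speedup $s^*$ | 1.2 | 1.5 | 1.693 | 1.693 | 1.693 |
| Delay factor $\alpha^*$ | 1.25 | 2 | 3.26 | 3.67 to 10 | 36.7 to 100 |

## IX. Conclusion

The advantage of IWRR proved in [2] does not extend to token-bucket constrained cross traffic. On a constant-rate link with a constant packet size per flow, and up to packet-size terms, restoring it takes a speedup of exactly $1+\min(\rho,\ln2)$. A related consequence concerns analysis methods: by Theorem 1, any WRR delay bound that is also valid for IWRR is pessimistic by an unbounded factor on some systems.

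For $\rho>\ln2$, we have determined $\alpha^*(\rho)$ only within a factor $e$. We have not treated variable packet sizes or general aggregate service curves.

## Appendix

### A. Proof of Theorem 1

**WRR.** Let a busy period begin at time 0, and let $[t,t']$ be a visit to flow $j\in\{2,3\}$ in it. By time $t'$, the link has sent $t'$ packets. Those of flow $j$ arrived in $[0,t']$, and the others in $[0,t]$. Hence
$$t'\le5+r_jt'+(1-r_j)t .$$
As $r_j\le1/2$, we obtain $t'-t\le10<W$. So the visit ends with an empty queue.

Any three consecutive visits last at most 21, which bounds the delays of flows 2 and 3. The packets of flow 1 are more than $2W+1>21$ apart. By induction, each arrives after its predecessor has left, and leaves within 21.

**IWRR.** A round is the word $1\,(2\,3)^W$, so the same induction gives $D_1^{\rm IWRR}(1)\le2W+1$.

For the reverse inequality, let all flows be greedy, and start just after the slot of flow 1. We have
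$$r_2=r_3=\frac{2W-1}{2(2W+1)}\ge\frac{W-2}{2(W-1)} .$$
Hence, for $h\le W$, packet $h$ of each heavy flow arrives at time $[h-2]^+/r_2\le2(h-1)$. All $2W$ slots of these flows are therefore used, and the first packet of flow 1 leaves at time $2W+1$. ∎

### B. Proof of Theorem 4

**Step 1: Constructing the system.** Let $n=m+2$, $r=\lambda/m$ and $\kappa=(1-r)^{-m}$. As $m$ grows, $\kappa$ tends to $e^\lambda$. Fix $m$ so large that $r<1/n$ and $\kappa<e$, and that $\kappa<2$ if $\lambda<\ln2$.

Choose an integer $W>2(B+m+1)/(1-\lambda)$, and let $\eta=\min\{(\rho-\lambda)/4,\ 1/(nW)\}$. The flows are as follows.

| Flows | Weight | Rate | Burst |
|---|---|---|---|
| $1$ | $1$ | $\eta$ | $1$ |
| $2,\dots,m+1$ (the *smooth* flows) | $W$ | $r$ | $1$ |
| $n$ | $W$ | $\eta$ | $B$ |

The load is $\lambda+2\eta\le\rho$, and $r_j\le w_j/N$ because $N\le nW$.

A busy period of length $t$ satisfies $st\le B+m+1+(\lambda+2\eta)t$. It therefore contains fewer than $W$ packets, and $\eta t<1$. In particular, it contains at most one packet of flow 1 and at most $B$ packets of flow $n$.

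**Step 2: Lower bounds.** Let all flows be greedy.

For flow 1, start IWRR just after its slot. The busy period has fewer than $W$ packets. So in one of the $W$ cycles before the next slot of flow 1, all slots of flows $2,\dots,n$ are empty. At that instant $t$, these flows have no backlog, so
$$st\ge B+m(\lfloor rt\rfloor+1)\ge B+\lambda t .$$
The packet of flow 1 thus waits at least $B/(s-\lambda)$.

For flow $n$, consider any scheduler that offers the IWRR strict service curves, which includes IWRR itself. The packets of a smooth flow are $1/r>n/s$ apart. By (3) and induction, each leaves before the next arrives. If the first $B$ packets of flow $n$ have all left by time $t$, then
$$st\ge B+m\lfloor rt\rfloor\ge B+\lambda t-m .$$
Hence $t\ge(B-n)/(s-\lambda)$.

**Step 3: Upper bounds for WRR.** Consider any conforming trajectory at rate 1, and a busy period that begins at time 0. Group the visits into rounds in the order $2,\dots,n,1$, and complete the first and last rounds with empty visits. Let $R_h$ be the duration of round $h$, with $R_0=0$. Let $z_h$ be the number of packets of flows 1 and $n$ sent in round $h$. Then $\sum_hz_h\le B+1$.

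By Step 1, every visit ends with an empty queue. So every packet arrives no earlier than the end of the visit to its flow that precedes the one in which it is sent. A packet of flow 1 or $n$ that is sent in round $h$ therefore has delay at most $R_h+1$. It remains to bound $R_h$.

Let $\delta_j$ be the time from the beginning of round $h$ to the end of its $j$th visit to a smooth flow, with $\delta_0=0$. Then $R_h=\delta_m+z_h$.

*Case 1: $\lambda<\ln2$.* The packets sent in this $j$th visit arrive in an interval of length at most $R_{h-1}+\delta_j$. Thus $\delta_j-\delta_{j-1}\le1+r(R_{h-1}+\delta_j)$, that is,
$$(1-r)\big(\delta_j+R_{h-1}+1/r\big)\le\delta_{j-1}+R_{h-1}+1/r .$$
Iterating gives $\delta_m\le(\kappa-1)(R_{h-1}+1/r)$. Since $\kappa<2$, we obtain $R_h\le z_h+(\kappa-1)R_{h-1}+1/r$, and therefore
$$R_h\le B+1+\frac1{r(2-\kappa)} .$$

*Case 2: $\lambda\ge\ln2$.* Let round $h$ begin at time $t$, and let $Z=\sum_{h'<h}z_{h'}$. Counting the packets sent by time $t+\delta_j$ gives
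$$t+\delta_j\le Z+m+\lambda t+r\sum_{j'\le j}\delta_{j'} .$$
Let $V_j=Z+m+r\sum_{j'\le j}\delta_{j'}$. As $\lambda<1$, we have $\delta_j\le V_j$, hence $V_j-V_{j-1}\le rV_j$. It follows that $\delta_m\le\kappa(Z+m)$, and so
$$R_h\le e(B+1+m).$$

In both cases, the additive constant does not depend on $B$. ∎
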